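\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title{A Sharp Complexity Threshold for Counting Stopping Sets in $(2,3)$-Regular Tanner Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of approximating the number of stopping sets of size $t$ in a $(2,3)$-regular Tanner graph with $n$ variable nodes is shown to have a threshold at $t/n=\alpha^*=0.1792\ldots$. On every interval of relative sizes below $\alpha^*$, and under every constant lower bound on the girth, no polynomial time algorithm achieves a factor $2^{n^{1-\xi}}$ for any $\xi>0$, unless NP${}={}$RP. On every closed interval in $(\alpha^*,1)$ there is a deterministic fully polynomial time approximation scheme, once the girth exceeds a constant that depends on the interval.
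\end{abstract}

\section{Introduction}
\label{intro}

Iterative erasure decoding of an LDPC code is governed by the stopping sets of its Tanner graph \cite{Di}. The numbers $A_t$ of stopping sets of size $t$ are to this decoder what the weight distribution is to the maximum likelihood decoder. Their averages over the standard ensembles are well understood \cite{OVZ}. Individual codes are harder to analyse. Krishnan and Shankar \cite{KS} proved that STOPPING SET, which asks whether $A_t>0$, is NP-complete, and that computing the stopping distance is NP-hard. Krishnan and Chandran \cite{KC} ruled out constant factor approximation of the stopping distance unless P${}={}$NP. McGregor and Milenkovic \cite{MM} raised the factor to a logarithm and also obtained hardness for sparse graphs. For regular graphs there are hardness results on trapping sets \cite{DB} and on minimum distance \cite{Jia}.

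It follows from \cite{KS} that, on general Tanner graphs, approximating $A_t$ within any factor is NP-hard. We ask how far the hardness of approximating $A_t$ extends when the degrees, the girth and the size $t$ are all restricted. The extreme case for the degrees is that of $(2,3)$-regular graphs, in which variable nodes have degree two and check nodes have degree three. Here the stopping distance is half the girth of the Tanner graph, so no reduction that rests on the difficulty of finding a smallest stopping set can apply.

We show that hardness persists in this case, and we find the size at which it ends. Let $\lambda^*=0.4753\ldots$ be the positive root of $3\lambda^3+3\lambda^2=1$, and let
\[
\alpha^*=\frac{1-2\lambda^*}{(1-\lambda^*)^2}=0.1792\ldots .
\]
Restrict $t/n$ to a fixed interval $[\alpha_1,\alpha_2]$, where $n$ is the code length and $0<\alpha_1<\alpha_2<1$. If $\alpha_1<\alpha^*$, then $A_t$ cannot be approximated within a factor $2^{n^{1-\xi}}$ in polynomial time unless NP${}={}$RP, whatever constant lower bound is placed on the girth (Theorem~\ref{hard}). If $\alpha_1>\alpha^*$ and the girth exceeds a suitable constant, then $A_t$ can be approximated to relative error $\varepsilon$ in deterministic time polynomial in $n/\varepsilon$ (Theorem~\ref{easy}). The threshold can be read off the ensemble average: it is the point where a line from the origin is tangent to the growth rate of the average of $A_t$ (Observation~\ref{tangent}). The results concern counting and not the decision problem. The case $\alpha_1=\alpha^*$ and other degree pairs are left open.

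The closest earlier work is that of Carlson, Davies, Kolla and Perkins \cite{CDKP}, who found computational thresholds for the ferromagnetic Ising model at fixed magnetization. From them we take the plan of encoding a balanced cut problem with random gadgets that have two phases. Such gadgets were used earlier by Sly \cite{Sly}. Our enumerator can be rewritten as an Ising partition function, but the size of a stopping set does not become the magnetization, so their theorems do not apply to $A_t$. We join the gadgets by long chains that interact very weakly. This keeps the graph regular, and it lets a first moment estimate give the factor $2^{n^{1-\xi}}$. The changes of basis that we use are holographic transformations \cite{Val}, and the constraint at a check node of degree three is a Fibonacci gate in the sense of \cite{CLX}. The algorithm evaluates the enumerator by the method of Guo, Liao, Lu and Zhang \cite{GLLZ}, who studied such evaluations on cubic graphs. It then extracts one coefficient by Fourier inversion, following Jain, Perkins, Sah and Sawhney \cite{JPSS}.

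\section{Background}
\label{background}

A $(2,3)$-regular Tanner graph is the incidence graph of a loopless cubic multigraph $G$, whose $n$ edges are the variable nodes and whose $2n/3$ vertices are the check nodes. We work with $G$ throughout. Its girth is half that of the Tanner graph. A {\em stopping set} is a set $F$ of edges such that no vertex meets exactly one edge of $F$. We count the empty set as a stopping set, and write
\[
S_G(\lambda)=\sum_{t=0}^{n}A_t(G)\lambda^t
\]
for the enumerator. For constants $0<\alpha_1<\alpha_2<1$ and $g\geq3$ we consider:

\begin{problem}
\#STOPPING SET$(\alpha_1,\alpha_2,g)$: Given a cubic graph $G$ with $n$ edges and girth at least $g$, and an integer $t\in[\alpha_1n,\alpha_2n]$, find $A_t(G)$.
\end{problem}

A randomized algorithm approximates $A_t$ {\em within a factor} $K$ if its output lies in $[A_t/K,KA_t]$ with probability at least $3/4$. An {\em FPTAS} is a deterministic algorithm that achieves any given relative error $\varepsilon\in(0,1)$ in time polynomial in $n/\varepsilon$.

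For a set $U$ of vertices of a graph, let $\cut(U)$ be the number of edges with exactly one end in $U$. The reduction starts from the following problem.

\begin{problem}
MIN CUT(=): Given a simple graph $H$ on $h$ vertices and an integer $k$, find $\mathrm{opt}(H,k)=\min_{|U|=k}\cut(U)$.
\end{problem}

\begin{observation}
\label{source}
For every nonempty open interval $I\subseteq(0,1)$, MIN CUT(=) is NP-hard on instances with $k/h\in I$.
\end{observation}

Indeed, the case of $2r$ vertices and $k=r$ is NP-hard \cite{GJS}. Fix positive integers $a\neq a'$ with $a/(a+a')\in I$. Add two disjoint cliques of orders $ar^3$ and $a'r^3$, and put $k=ar^3+r$. For large $r$ we have $k/h\in I$, and splitting a clique costs more than $r^2$. A set of size $k$ that splits neither clique consists of the first clique and $r$ original vertices. So the optimum is unchanged.

We use three further known results, besides the inequalities of Hoeffding and Azuma (see \cite{McD}). In the {\em configuration model}, each vertex receives a prescribed number of half-edges, and these are paired uniformly at random.

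\begin{fact}[Bollob\'as \cite{Bol}]
\label{girth}
For fixed $g$, a sufficiently large configuration model with all degrees in $\{2,3\}$, and at least half of them equal to $3$, has girth at least $g$ with probability bounded away from zero.
\end{fact}

The next statement combines the theorem of Grace with the Asano--Ruelle contraction lemma.

\begin{fact}[Ruelle \cite{Rue}]
\label{ruelle}
Let $\mathcal K\subset\mathbb C\setminus\{0\}$ be a closed disc or the complement of an open disc. Suppose that $c_3\neq0$ and that all zeros of $c_0+3c_1z+3c_2z^2+c_3z^3$ lie in $\mathcal K$. Then for every cubic graph $G=(V,E)$, all zeros of
\[
\zeta\mapsto\sum_{X\subseteq E}\zeta^{|X|}\prod_{i\in V}c_{\deg_X(i)}
\]
lie in $-\mathcal K\mathcal K=\{-zz':z,z'\in\mathcal K\}$.
\end{fact}

\begin{fact}[Barvinok {\cite[Sec.~2.2]{Bar}}]
\label{barvinok}
Fix $r>0$. Let $T$ be a polynomial of degree $n$ with $T(0)=1$, let $|y|\leq1/r$, and suppose that $T$ has no zero within distance $r$ of the segment $[0,y]$. Then $\ln T(y)$ can be computed to additive error $\varepsilon$, in time polynomial in $n/\varepsilon$, from the first $O(\log(n/\varepsilon))$ Taylor coefficients of $\ln T$ at $0$.
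\end{fact}

\section{Hardness of \#STOPPING SET below $\alpha^*$}
\label{hardness}

The reduction uses a gadget in which a stopping set, drawn with probability proportional to $(\lambda^*)^{|F|}$, almost always has relative size close to $0$ or close to $\alpha^*$. We take one gadget for each vertex of $H$. Prescribing the total size then prescribes how many gadgets are in the second state, and the connections between gadgets favour small cuts.

\subsection{A symmetry at $\lambda^*$}

A {\em fragment} is a graph in which every vertex has degree three, but some edges are {\em dangling}, that is, have only one end. The other edges are {\em inner}. For bits $b,b',b''$ let $w(b,b',b'')$ be $1$, $0$, $\lambda$ or $\lambda^{3/2}$ according as their sum is $0$, $1$, $2$ or $3$. The {\em weight} of a set $F$ of edges of a fragment is the product of $w$ over the vertices, where the bits indicate which incident edges are in $F$. The {\em pattern} of $F$ is its indicator vector on the dangling edges. The {\em tensor} of the fragment assigns to each pattern the total weight of the sets with that pattern. Joining two dangling edges into one edge corresponds to contracting two tensor indices. For a graph $G$ without dangling edges the total weight is $S_G(\lambda)$.

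The cubic form of $w$ is
\[
f_\lambda(x)=x_0^3+3\lambda x_0x_1^2+\lambda^{3/2}x_1^3 .
\]
We also put
\[
f_{\lambda,b}(x)=\sum_{b',b''}w(b,b',b'')x_{b'}x_{b''}
=\frac13\frac{\partial f_\lambda}{\partial x_b},
\]
and we omit the subscript $\lambda$ when $\lambda=\lambda^*$. Let $\tau=\sqrt{1-2\lambda^*}$ and $\omega=\arctan\tau$, and define the unit vectors
\begin{align*}
u&=(\cos\omega,\sin\omega),& v&=(-\sin\omega,\cos\omega),\\
x^-&=(1,0),& x^+&=(\cos2\omega,\sin2\omega).
\end{align*}
Then $x^\pm=u\cos\omega\pm v\sin\omega$, and $(x_1^+)^2=4\tau^2/(1+\tau^2)^2=\alpha^*$.

\begin{lemma}
\label{form}
For all real $p$ and $q$,
\begin{equation}
\label{uv}
f(pu+qv)=\frac{(2-\tau^2)p^3+3pq^2}{2\cos\omega}.
\end{equation}
There is $c>0$ such that every nonnegative unit vector $x$ satisfies
\[
f(x)\leq1-c\min\{\|x-x^-\|^2,\|x-x^+\|^2\}.
\]
Moreover $f(x^\pm)=1$ and $f_b(x^\pm)=x_b^\pm$.
\end{lemma}
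\begin{IEEEproof}
Substitute $p=(x_0+\tau x_1)\cos\omega$ and $q=(x_1-\tau x_0)\cos\omega$. The right side of (\ref{uv}) becomes
\begin{multline*}
(x_0+\tau x_1)\big(x_0^2-\tau x_0x_1+(1+\lambda^*)x_1^2\big)\\
=x_0^3+3\lambda^*x_0x_1^2+\tau(1+\lambda^*)x_1^3.
\end{multline*}
The equation for $\lambda^*$ is equivalent to $(1-2\lambda^*)(1+\lambda^*)^2=(\lambda^*)^3$. This proves (\ref{uv}).

Now let $x=(\cos\psi,\sin\psi)$ with $0\leq\psi\leq\pi/2$, and put $r=p/\cos\omega=\cos(\psi-\omega)/\cos\omega\geq0$. Since $q^2=1-p^2$, equation (\ref{uv}) gives $f(x)=(3r-r^3)/2$. Hence
\[
1-f(x)=(1-r)^2(2+r)/2.
\]
The only zeros of $1-r$ are $\psi=0$ and $\psi=2\omega$, and both are simple. This gives the inequality. It also shows that $x^\pm$ are critical points of $f$ on the unit circle, with value $1$. By homogeneity $\nabla f(x^\pm)=3x^\pm$.
\end{IEEEproof}

Contraction of tensors may be carried out in any orthonormal basis. By (\ref{uv}), an entry of $w$ in the basis $u,v$ is positive if it has an even number of indices $v$, and zero otherwise. We record the consequence.

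\begin{observation}
\label{even}
Let $\lambda=\lambda^*$, let $\mathcal T$ be the tensor of a fragment with $d$ dangling edges, and let $z_1,\ldots,z_d\in\{u,v\}$. Then $\langle\mathcal T,z_1\otimes\cdots\otimes z_d\rangle$ is a sum of positive terms, one for each edge set that has even degree at every vertex and contains exactly the dangling edges with $z_i=v$. In particular it is zero if exactly one $z_i$ equals $v$.
\end{observation}

Lemma~\ref{form} also explains the value of $\alpha^*$. The average of $A_{\alpha n}$ over the $(2,3)$-regular ensemble is $e^{\gamma(\alpha)n+o(n)}$, where \cite{OVZ}
\[
\gamma(\alpha)=\inf_{z>0}\frac23\ln\frac{1+3z^2+z^3}{z^{3\alpha}}
+\ln\big(\alpha^\alpha(1-\alpha)^{1-\alpha}\big).
\]
Put $x=(\sqrt{1-\alpha},\sqrt\alpha)$ and $z^2=\lambda\alpha/(1-\alpha)$. Then $\gamma(\alpha)$ is the infimum over $\lambda>0$ of $\frac23\ln f_\lambda(x)-\alpha\ln\lambda$. The choice $\lambda=\lambda^*$ gives $\gamma(\alpha)<-\alpha\ln\lambda^*$ for $\alpha\neq\alpha^*$. For $\alpha=\alpha^*$ equality holds, because the expression is convex in $\ln\lambda$ and its derivative at $\lambda^*$ is $x_1^+f_1(x^+)-\alpha^*=0$. Thus:

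\begin{observation}
\label{tangent}
The number $\alpha^*$ is the unique maximizer of $\gamma(\alpha)/\alpha$ on $(0,1)$.
\end{observation}

\subsection{A gadget with two phases}

Let $\Gamma$ be the following random fragment on $N$ vertices. Each of $M$ specified vertices has one dangling edge, called a {\em port}. The remaining $2\nu=3N-M$ half-edges are paired uniformly at random into $\nu$ inner edges. For $0\leq j\leq\nu$ put
\[
x(j)=\big(\sqrt{1-j/\nu},\sqrt{j/\nu}\big).
\]

\begin{lemma}
\label{moment}
Let $\lambda>0$ and $x=x(j)$. The expected total weight of the edge sets of $\Gamma$ with $j$ inner edges and pattern $(b_1,\ldots,b_M)$ is at most
\[
(2\nu+1)f_\lambda(x)^{N-M}\prod_{i=1}^Mf_{\lambda,b_i}(x).
\]
\end{lemma}
\begin{IEEEproof}
A given set of $2j$ of the $2\nu$ half-edges is a union of pairs with probability
\[
\binom{\nu}{j}\Big/\binom{2\nu}{2j}\leq(2\nu+1)\,x_0^{2\nu-2j}x_1^{2j},
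\]
by the usual entropy bounds on binomial coefficients. Apart from $2\nu+1$, this bound has a factor $x_1$ for each chosen half-edge and a factor $x_0$ for each other one. Multiply by the weight and sum over all sets of half-edges, of any size. The sum factors over the vertices into the stated product.
\end{IEEEproof}

For the rest of this section $\lambda=\lambda^*$. Fix $g\geq3$, $\xi\in(0,1)$ and an integer $C>33/\xi$. For an instance of MIN CUT(=) on $h$ vertices, set
\[
m=2h^C,\quad M=hm,\quad N=h^{23}M,\quad\delta=h^{-11}.
\]
Asymptotic notation refers to $h\to\infty$, and its constants may depend on $g$ and $C$.

Let $s_b=v_b/u_b$, so that $s_0=-\tau$ and $s_1=1/\tau$. For an edge set $F$ of $\Gamma$ with $j$ inner edges and pattern $(b_1,\ldots,b_M)$, define
\[
W(F)=\mathrm{weight}(F)\prod_{i=1}^Mu_{b_i},\qquad
\sigma(F)=\frac1M\sum_{i=1}^Ms_{b_i}.
\]
We say that $F$ is in {\em phase} $\pm$ if
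\[
\|x(j)-x^\pm\|\leq\delta\quad\text{and}\quad|\sigma(F)\mp\tau|\leq h^{-3}.
\]
Let $Z=\sum_FW(F)$, and let $\mu$ be the probability measure $W/Z$.

\begin{lemma}
\label{gadget}
With probability $1-o(1)$ the fragment $\Gamma$ has the following properties:
\begin{itemize}
\item $\ln Z=M\ln u_0+O(\delta M+\log h)$;
\item the sets in neither phase have measure $e^{-\Omega(Mh^{-6})}$;
\item each phase has measure at least $1/3$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The empty set shows that $Z\geq u_0^M$ always. We bound the expected contribution of each $j$ to $Z$ by Lemma~\ref{moment}.

Suppose $x=x(j)$ is farther than $\delta$ from both $x^-$ and $x^+$. By Lemma~\ref{form} the contribution is at most
\[
(2\nu+1)e^{-c\delta^2(N-M)+O(M)}\leq u_0^Me^{-M},
\]
since $\delta^2N=hM$.

Suppose instead that $\|x-x^\pm\|\leq\delta$. Lemma~\ref{form} gives
\begin{align*}
\textstyle\sum_bf_b(x)u_b&=\langle x^\pm,u\rangle+O(\delta)=u_0+O(\delta),\\
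\textstyle\sum_bf_b(x)u_bs_b&=\langle x^\pm,v\rangle+O(\delta)=\pm\tau u_0+O(\delta).
\end{align*}
As $f(x)\leq1$, the contribution is at most $(2\nu+1)u_0^Me^{O(\delta M)}$. Our bound for a single pattern is proportional to $\prod_if_{b_i}(x)u_{b_i}$. This is a product distribution in which each $s_{b_i}$ has mean $\pm\tau+O(\delta)$. By Hoeffding's inequality, the patterns with $|\sigma\mp\tau|>h^{-3}$ make up a fraction $e^{-\Omega(Mh^{-6})}$ of the bound.

Sum over $j$ and apply Markov's inequality, losing a factor $h$. Since $\delta M+\log h=o(Mh^{-6})$, the first two properties follow.

Because $u_bs_b=v_b$, Observation~\ref{even} gives $\sum_FW(F)s_{b_i}=0$ for every port $i$. So $\sigma$ has mean zero under $\mu$. Now $\sigma$ is bounded, it equals $\pm\tau+o(1)$ in phase $\pm$, and the two phases together have measure $1-o(1)$. Each of them therefore has measure $1/2+o(1)$.
\end{IEEEproof}

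\subsection{The reduction}

Fix a connected cubic graph $B$ of girth at least $g$ and an edge $e$ on a cycle of $B$. Let $B'$ be the fragment obtained by cutting $e$ into two dangling edges. A {\em link} of length $\ell$ is a chain of $\ell$ copies of $B'$ joined in series. A {\em cap} is obtained from $B$ by subdividing $e$ and giving the new vertex a dangling edge.

\begin{lemma}
\label{link}
There are algebraic constants $\kappa,\kappa'>0$ and $0<\theta<1$ such that a cap has tensor $\kappa'u$, and the tensor of a link of length $\ell$ has entries
\[
\kappa^\ell u_bu_{b'}(1+\theta^\ell s_bs_{b'}).
\]
\end{lemma}
\begin{IEEEproof}
Observation~\ref{even} gives the claim for caps. It also shows that the matrix of $B'$ is $\kappa(uu^T+\theta vv^T)$ with $\kappa>0$. Here $\theta>0$, because a path in $B-e$ joins the two ends of $e$. The graph $B-e$ is connected and contains a cycle. One dangling edge, a shortest path from its end to that cycle, and the cycle itself form a set of positive weight. So the off-diagonal entry $\kappa u_0u_1(1-\theta)$ is positive, and $\theta<1$. Finally, the $\ell$th power of the matrix is $\kappa^\ell(uu^T+\theta^\ell vv^T)$.
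\end{IEEEproof}

Let $\ell$ be the least integer with $\theta^\ell\leq h^{-8}$, and put $\eta=\theta^\ell$. Then $\ell=O(\log h)$ and $\eta=\Theta(h^{-8})$. Given $H$ with vertex set $\{1,\ldots,h\}$, we build a cubic graph $G$ in these steps.

\begin{itemize}
\item Sample $\Gamma$ until its girth is at least $g$. By Fact~\ref{girth}, $h$ attempts suffice with probability $1-o(1)$, and Lemma~\ref{gadget} remains true under this conditioning.
\item Take copies $\Gamma_1,\ldots,\Gamma_h$ of $\Gamma$. Independently in each $\Gamma_i$, order the ports at random and divide them into $h$ consecutive groups $(i,1),\ldots,(i,h)$ of $m$ ports.
\item For each edge $ij$ of $H$, join the ports of group $(i,j)$ to those of group $(j,i)$, in order, by $m$ separate links of length $\ell$.
\item Attach a separate cap to every remaining port.
\end{itemize}

A cycle of $G$ lies within a copy of $\Gamma$, a copy of $B'$ or a cap, or else passes through a copy of $B'$ from one dangling edge to the other. Hence $G$ has girth at least $g$. It has $O(hM\ell)=o(\nu)$ edges other than the inner edges of the $\Gamma_i$, so
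\begin{equation}
\label{size}
n=(h+o(1))\nu=\Theta(h^{C+25}).
\end{equation}

Let $J$ be the set of integers $t$ with $|t-k\alpha^*\nu|\leq\alpha^*\nu/2$, and put
\[
X=\sum_{t\in J}A_t(G)(\lambda^*)^t.
\]
Let $K$ be the product of a factor $\kappa^\ell$ for each link and a factor $\kappa'$ for each cap. The next lemma ties $X$ to the cuts of $H$.

\begin{lemma}
\label{main}
With probability $1-o(1)$,
\[
\ln\frac{X}{Ku_0^{hM}}=\eta m\tau^2\big(|E(H)|-2\,\mathrm{opt}(H,k)+o(1)\big).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\Gamma$ with the properties of Lemma~\ref{gadget}. Consider a tuple $\mathbf F=(F_1,\ldots,F_h)$ of edge sets of $\Gamma_1,\ldots,\Gamma_h$. By Lemma~\ref{link}, the stopping sets of $G$ that extend $\mathbf F$ have total weight
\[
KZ^h\,\mu^{\otimes h}(\mathbf F)\,\Lambda(\mathbf F),\qquad
\Lambda(\mathbf F)=\prod_{\text{links}}(1+\eta s_bs_{b'}),
\]
where $b$ and $b'$ are the bits of $\mathbf F$ at the two ends of the link. Let $Y(\mathbf F)=\sum_{\text{links}}s_bs_{b'}$. There are at most $h^2m$ links, so
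\begin{equation}
\label{lambda}
\ln\Lambda=\eta Y+o(\eta m),\qquad|\ln\Lambda|=O(mh^{-6}).
\end{equation}

For a fixed tuple, the mean of $Y$ over the random orderings of the ports is
\[
\overline Y=m\sum_{ij\in E(H)}\sigma(F_i)\sigma(F_j).
\]
A transposition in one ordering changes $Y$ by $O(1)$. Exposing the $h^2m$ positions one at a time, Azuma's inequality shows that $|Y-\overline Y|>m/h$ with probability $e^{-\Omega(mh^{-4})}$.

Call $\mathbf F$ {\em typical} if $|Y-\overline Y|\leq m/h$ and every $F_i$ is in one of the two phases. Average the last estimate over $\mathbf F$, and use Markov's inequality and Lemma~\ref{gadget}. With probability $1-o(1)$ over the orderings, the atypical tuples have measure $e^{-\Omega(mh^{-5})}$. Assume that this holds. By (\ref{lambda}), their contribution to $X/(KZ^h)$ is also $e^{-\Omega(mh^{-5})}$.

Let $\mathbf F$ be typical, and let $U$ be the set of indices $i$ with $F_i$ in phase $+$. Every extension of $\mathbf F$ has size
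\[
|U|\alpha^*\nu+O(h\delta\nu)+o(\nu)=(|U|+o(1))\alpha^*\nu.
\]
So all of its extensions are counted in $X$ if $|U|=k$, and none is counted otherwise. Also $\overline Y=m\tau^2(|E(H)|-2\,\cut(U))+O(m/h)$, and therefore
\[
\ln\Lambda(\mathbf F)=\eta m\tau^2\big(|E(H)|-2\,\cut(U)+o(1)\big).
\]
For each $U$, the typical tuples that give $U$ have measure at least $3^{-h}-e^{-\Omega(mh^{-5})}\geq4^{-h}$. Thus typical tuples contribute at least $e^{-O(mh^{-6})}$ to $X/(KZ^h)$, which exceeds the contribution of the atypical ones. Since $h=o(\eta m)$, we obtain
\[
\ln\frac{X}{KZ^h}=\eta m\tau^2\big(|E(H)|-2\,\mathrm{opt}(H,k)+o(1)\big).
\]
Replacing $Z^h$ by $u_0^{hM}$ changes the left side by $O(h\delta M+h\log h)=o(\eta m)$.
\end{IEEEproof}

The lower bound follows.

\begin{theorem}
\label{hard}
Let $0<\alpha_1<\alpha_2<1$ with $\alpha_1<\alpha^*$, let $g\geq3$, and let $0<\xi<1$. Unless NP${}={}$RP, no randomized polynomial time algorithm approximates \#STOPPING SET$(\alpha_1,\alpha_2,g)$ within a factor $2^{n^{1-\xi}}$.
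\end{theorem}
\begin{IEEEproof}
Choose a nonempty open interval $I\subseteq(0,1)$ whose closure lies in $(\alpha_1/\alpha^*,\alpha_2/\alpha^*)$. Take an instance $(H,k)$ with $k/h\in I$ and $h$ large, and build $G$ in polynomial time. By (\ref{size}), every $t\in J$ satisfies $t/n=\alpha^*k/h+o(1)$, so $(G,t)$ is a valid instance.

Suppose the algorithm exists. Run it $n$ times for each $t\in J$ and take medians. With probability $1-o(1)$ this gives $\ln X$ to additive error $O(n^{1-\xi})$. The choice of $C$ ensures that $(C+25)(1-\xi)<C-8$, so this error is $o(\eta m)$. The quantities $\ln K$, $\ln u_0$, $\eta$ and $\tau$ can be computed to the required precision in polynomial time. Lemma~\ref{main} then yields the integer $\mathrm{opt}(H,k)$ by rounding. By Observation~\ref{source} we get NP${}\subseteq{}$BPP, and hence NP${}={}$RP.
\end{IEEEproof}

\section{Tractability of \#STOPPING SET above $\alpha^*$}
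\label{algorithm}

We now show that the constant $\alpha^*$ in Theorem~\ref{hard} cannot be increased. Graphs in this section are simple. Let
\[
T_G(y)=y^nS_G(1/y).
\]
This polynomial counts complements of stopping sets, which are the edge sets in which no vertex has degree two. It has degree $n$ and constant term $1$.

\begin{lemma}
\label{zeros}
For every $0<y_1<1/\lambda^*$ there is $r>0$ such that, for all cubic $G$, the polynomial $T_G$ has no zero within distance $2r$ of $[0,y_1]$.
\end{lemma}
\begin{IEEEproof}
By compactness it suffices to give each point of $[0,1/\lambda^*)$ a zero-free neighbourhood that does not depend on $G$. The zeros of $1+3z+z^3$ satisfy $|z|\geq0.3$. So Fact~\ref{ruelle} shows that $T_G(y)\neq0$ for $|y|<0.09$. It remains to treat $S_G$ near a real point $\lambda_0>\lambda^*$.

Let $\varphi=(1+\sqrt5)/2$. Give the vertices independent random values $\chi_i$, equal to $\varphi$ with probability $\pi_+=1/(1+\varphi^2)$ and to $-1/\varphi$ with probability $\pi_-=\varphi^2\pi_+$. The first three moments of $\chi_i$ are $0,1,1$. Hence
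\[
S_G(\lambda)=\E\prod_{ij\in E(G)}(1+\lambda\chi_i\chi_j).
\]
For complex $\lambda$ near $\lambda_0$ put
\[
d_\pm=\sqrt{1+\lambda\varphi^{\pm2}},\quad
\rho=\frac{1-\lambda}{d_+d_-},\quad
\zeta=\frac{1-\rho}{1+\rho}.
\]
Since $d_+^2d_-^2=1+3\lambda+\lambda^2$, we have $-1<\rho<1$ and $\zeta>0$ at $\lambda_0$. If $a_i$ is the sign of $\chi_i$, then
\[
1+\lambda\chi_i\chi_j=d_{a_i}d_{a_j}\frac{1+\rho}{2}(1+\zeta a_ia_j).
\]
Expanding the product, $S_G(\lambda)$ equals $((1+\rho)/2)^n$ times the polynomial of Fact~\ref{ruelle} with $c_j=\pi_+d_+^3+(-1)^j\pi_-d_-^3$. The cubic in that statement is a nonzero multiple of $(1+z)^3+Q(1-z)^3$, where $Q=\varphi^2(d_-/d_+)^3$. The identity
\[
\varphi^2d_-^6-\varphi^{-2}d_+^6=\sqrt5\,(1-3\lambda^2-3\lambda^3)
\]
shows that $0<Q<1$ at $\lambda_0$.

Choose $\beta<1$ such that $|Q|\leq\beta^3$ near $\lambda_0$. Then $c_3\neq0$, and the zeros of the cubic lie in $\mathcal K=\{z:|1+z|\leq\beta|1-z|\}$. This is a closed disc in the open left half-plane. So $-\mathcal K\mathcal K$ is compact and contains no positive real number. For $\lambda$ close enough to $\lambda_0$ it does not contain $\zeta$, and $S_G(\lambda)\neq0$.
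\end{IEEEproof}

Given $y_1$, let $D$ be the open $r$-neighbourhood of $[0,y_1]$, and let $L_G=n^{-1}\ln T_G$ on $D$, with $L_G(0)=0$. The derivative $L_G'(y)$ is the average of $1/(y-z)$ over the zeros $z$ of $T_G$. This gives:

\begin{observation}
\label{bounded}
The functions $L_G$, $L_G'$ and $L_G''$ are bounded on $D$ by a constant independent of $G$.
\end{observation}

The computation in the next lemma follows Patel and Regts \cite{PR}.

\begin{lemma}
\label{taylor}
For $y\in D$, the value $\ln T_G(y)$ can be computed to additive error $\varepsilon$ in time polynomial in $n/\varepsilon$. If $G_i$ and $G_i'$ are sequences of cubic graphs with girths tending to infinity, then $L_{G_i}-L_{G_i'}\to0$ on $D$.
\end{lemma}
\begin{IEEEproof}
Give each edge its own variable. For $P\subseteq E(G)$, let $T_P$ be the generating polynomial of the subsets of $P$ with no vertex of degree two. The monomials of the formal series $\ln T_G$ that involve exactly the variables of $P$ sum to
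\[
\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}\ln T_{P'}.
\]
This vanishes if $P$ is disconnected, since $T_P$ factors over components. Now set all variables equal to $y$. The coefficient of $y^j$ in $\ln T_G$ is thus a sum over connected sets $P$ of at most $j$ edges, and each term depends only on the isomorphism type of $P$. These sets can be listed, and their terms computed, in time $2^{O(j)}n^{O(1)}$. As $D$ is convex, Fact~\ref{barvinok} proves the first claim.

If the girth exceeds $j$, all such $P$ are trees, and the number of copies of each tree is $n$ times a constant that depends only on the tree. So every Taylor coefficient of $L_{G_i}-L_{G_i'}$ is eventually zero. Observation~\ref{bounded} and Montel's theorem give the second claim.
\end{IEEEproof}

Let $\E_\lambda$ and $\Pr_\lambda$ refer to a stopping set $F$ of $G$ chosen with probability $\lambda^{|F|}/S_G(\lambda)$. The mean and variance of $|F|$ are the first two derivatives of $\ln S_G$ with respect to $\ln\lambda$. The following lemma is where the algorithm needs large girth.

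\begin{lemma}
\label{reach}
For $\alpha^*<\alpha_1<\alpha_2<1$ there are $g\geq3$ and $\lambda^*<\lambda_1<\lambda_2$ such that every cubic graph of girth at least $g$ satisfies
\[
\E_{\lambda_1}|F|<\alpha_1n\quad\text{and}\quad\E_{\lambda_2}|F|>\alpha_2n.
\]
\end{lemma}
\begin{IEEEproof}
For $a>0$ define
\[
\Phi_G(a)=\frac1n\ln S_G(\lambda^*e^a),\qquad
\Psi(a)=\frac23\ln\max_xf_{\lambda^*e^a}(x),
\]
with the maximum taken over nonnegative unit vectors. Fix $a$, and apply Lemma~\ref{moment} with $M=0$, Markov's inequality and Fact~\ref{girth}. They give a sequence of cubic graphs with girth tending to infinity and $\Phi_G(a)\leq\Psi(a)+o(1)$. By Lemma~\ref{taylor}, the same inequality holds along {\em every} sequence with girth tending to infinity.

By homogeneity and Lemma~\ref{form},
\[
f_{\lambda^*e^a}(x)=f(x_0,e^{a/2}x_1)\leq\big(1+(e^a-1)x_1^2\big)^{3/2}.
\]
As $a\to0$, the maximizers in $\Psi(a)$ can accumulate only at $x^-$ and $x^+$. Hence $\Psi(a)\leq\alpha^*a+o(a)$. Choose $\alpha'\in(\alpha^*,\alpha_1)$, then $a>0$ with $\Psi(a)<\alpha'a$, and then $g$ such that $\Phi_G(a)<\alpha'a$ whenever $G$ has girth at least $g$. Since $\Phi_G$ is convex and nonnegative, a small enough constant $a_1>0$ satisfies
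\[
\Phi_G'(a_1)\leq\frac{\Phi_G(a)-\Phi_G(a_1)}{a-a_1}\leq\frac{\alpha'a}{a-a_1}<\alpha_1.
\]
Take $\lambda_1=\lambda^*e^{a_1}$. Finally, $\E_\lambda|F|/n=1-L_G'(1/\lambda)/\lambda$, which tends to $1$ uniformly in $G$ as $\lambda\to\infty$ by Observation~\ref{bounded}. This gives $\lambda_2$.
\end{IEEEproof}

From now on $\alpha_1,\alpha_2,\lambda_1,\lambda_2$ are as in Lemma~\ref{reach}, and $D$ is defined with $y_1=1/\lambda_1$. Implied constants may depend on these values, and $n$ is large.

\begin{lemma}
\label{local}
Let $\lambda\in[\lambda_1,\lambda_2]$, and let $t\geq\alpha_1n$ be an integer within distance $1$ of $\E_\lambda|F|$. Then $\Pr_\lambda(|F|=t)=\Omega(n^{-1/2})$, and for $|\psi|\leq\pi$,
\[
|S_G(\lambda e^{\mathrm i\psi})|\leq\big(e^{-\Omega(\psi^2n)}+e^{-\Omega(n)}\big)S_G(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
By Observation~\ref{bounded}, the second derivative of $\ln S_G$ with respect to $\ln\lambda$ is $O(n)$ in a fixed neighbourhood of $[\lambda_1,\lambda_2]$. So $|F|$ has variance $O(n)$, and the Chernoff bound gives $|F|\geq\alpha_1n/2$ with probability $1-e^{-\Omega(n)}$.

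We first show that any stopping set $F$ this large admits many local changes of size. Fix $R$ with $2^{2-R}\leq\alpha_1/4$, and let $V(F)$ be the set of vertices met by $F$. Adding to $F$ the edges of a non-backtracking walk with both ends in $V(F)$ gives a stopping set. Call a directed edge with tail in $V(F)$ {\em bad} if it begins no such walk of length at most $2R$.

Each bad edge begins $2^{R-1}$ non-backtracking walks of length $R$. Over all bad edges, these walks have distinct endpoints. For if two of them ended at the same vertex, we could delete their longest common final segment, and follow the first forwards and the second backwards. This would be a non-backtracking walk of length at most $2R$ that begins with a bad edge and ends in $V(F)$. Hence there are at most $2^{1-R}n$ bad edges. The tail of a bad edge meets only two edges of $F$. So at least $\alpha_1n/4$ edges of $F$ meet no such tail, and we call them {\em flexible}.

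Let the {\em ball} of an edge $e$ be the subgraph induced by the vertices within distance $2R$ of its ends. If $e$ is flexible, we can add walks inside its ball to obtain a stopping set $F'$ that contains $e$ and its four adjacent edges. Then $F'\setminus\{e\}$ is also a stopping set. Thus, given $F$ outside the ball, the ball has two admissible fillings whose sizes differ by one.

Independently of $F$, mark each edge of $G$ independently with probability $1/2$. Call a marked edge a {\em centre} if its ball shares no vertex with the ball of another marked edge. Every edge is a centre with probability $\Omega(1)$, and each mark affects $O(1)$ potential centres. By Azuma's inequality there are $\Omega(n)$ flexible centres with probability $1-e^{-\Omega(n)}$.

Condition on the marks and on $F$ outside the balls of the centres. The fillings of these balls are then independent. In each ball that has two admissible fillings with sizes differing by one, designate such a pair by a fixed rule. The filling belongs to the pair with probability $\Omega(1)$. Condition further on which balls have their filling in a designated pair, and on the fillings of the other balls. The conditional law of $|F|$ is now that of
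\[
n_0+\mathrm{Bin}(n_1,p),\qquad p=\lambda/(1+\lambda),
\]
where the integers $n_0,n_1$ depend on the conditioning, and $n_1=\Omega(n)$ with probability $1-e^{-\Omega(n)}$.

Since $|1-p+pe^{\mathrm i\psi}|\leq e^{-\Omega(\psi^2)}$, the second claim follows. The conditional mean $n_0+pn_1$ has expectation $t+O(1)$ and variance $O(n)$. So with probability at least $1/2$ we have both $n_0+pn_1=t+O(\sqrt n)$ and $n_1=\Omega(n)$. In that event Stirling's formula shows that $|F|=t$ with conditional probability $\Omega(n^{-1/2})$.
\end{IEEEproof}

These lemmas give the matching algorithm.

\begin{theorem}
\label{easy}
For all $\alpha^*<\alpha_1<\alpha_2<1$ there is $g$ such that \#STOPPING SET$(\alpha_1,\alpha_2,g)$ has an FPTAS.
\end{theorem}
\begin{IEEEproof}
Take $g$ from Lemma~\ref{reach}. The mean $\E_\lambda|F|$ equals $t$ somewhere in $[\lambda_1,\lambda_2]$, and its derivative is $O(n)$. It can be computed to error $o(1)$ as a difference quotient of $\ln S_G$ with step $n^{-2}$, by Lemma~\ref{taylor} and Observation~\ref{bounded}. A search over a grid of spacing $n^{-2}$ therefore finds a rational $\lambda$ to which Lemma~\ref{local} applies. Fourier inversion gives
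\[
A_t(G)\lambda^t=\frac1{n+1}\sum_\psi e^{-\mathrm it\psi}S_G(\lambda e^{\mathrm i\psi}),
\]
where $\psi$ runs over the multiples of $2\pi/(n+1)$ in $(-\pi,\pi]$.

There is a constant $\psi_0>0$ such that $\lambda^{-1}e^{-\mathrm i\psi}\in D$ for $|\psi|\leq\psi_0$. Compute these terms to relative error $\varepsilon/n$ by Lemma~\ref{taylor}, discard the others, and take the real part. By Lemma~\ref{local}, the total error is at most $(\varepsilon/n+e^{-cn})S_G(\lambda)$ for a constant $c>0$, whereas $A_t(G)\lambda^t=\Omega(n^{-1/2})S_G(\lambda)$. The relative error is thus at most $\varepsilon$ when $n$ is large and $\varepsilon\geq e^{-cn/2}$. In the remaining cases $2^n$ is polynomial in $1/\varepsilon$, and we compute $A_t(G)$ by exhaustive search.
\end{IEEEproof}

\end{document}
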